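# Tail Index Regression with Short Posts and a Large Vocabulary

Claude

*Autonomous unpublished manuscript*

**Abstract.** High-dimensional tail index regression was introduced to relate the words in a post to the tail of its "likes." Its theory rests on an eigenvalue condition that cannot hold when posts are short and the vocabulary grows. We ask how large a vocabulary can be controlled for without that condition and without sparsity. Suppose that there are $n$ tail observations, $p$ control words with bounded coefficients, and at most $L$ control words per post. The coefficient of a word that is not collinear with the controls is uniformly consistently estimable if and only if $p=o(n^2)$ for $L=1$, $p\le n^{1+o(1)}$ for $L=2$, and $p=o(n\log n)$ for every $L\ge3$. First, we construct estimators that attain these limits. Second, we prove matching lower bounds, which also give the minimax rates for $L\ge3$ when $p\ge n/\log n$ and for $L=2$ when $p\ge n\log n$.

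## 1 Introduction

Tail index regression describes how covariates change the heaviness of a Pareto tail. Wang and Tsai (2009) take the logarithm of the tail index to be linear in the covariates, and Nicolau and Rodrigues (2024) fit this model by least squares. Sasaki, Tao and Wang (2024), henceforth STW, allow more covariates than tail observations and develop a Lasso estimator and debiased inference. Later high-dimensional work includes a federated version (Geng et al., 2026) and a regression model for the scale of the tail (Chen and Zhou, 2026). These methods rely on sparsity.

Consider the application that motivates STW. The covariates indicate which words occur in a post on X. There are 1,300 posts in the tail, and 500 words are retained from a word bank of reported size 936,556. The theory assumes that the covariates are bounded and that the smallest eigenvalue of their tail second-moment matrix is bounded away from zero. But a post contains a bounded number of words, so this matrix has bounded trace. Its smallest eigenvalue is therefore $O(1/p)$, however the words are distributed. This failure is distinct from the one found by Yang (2025), which is caused by raising the threshold.

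We ask how many words can be controlled for when posts are short. Of the eigenvalue condition we keep only the requirement that the word of interest is not collinear with the others. The answer depends on the largest number $L$ of control words in a post.

| Control words per post | Consistency is possible if and only if | Minimax absolute error |
|---|---|---|
| $L=1$ | $p=o(n^2)$ | not studied here |
| $L=2$ | $p\le n^{1+o(1)}$ | $1\wedge\dfrac{\log(p/n)}{\log n}$ for $p\ge n\log n$ |
| $L\ge3$ | $p=o(n\log n)$ | $1\wedge\sqrt{\dfrac{p}{n\log n}}$ for $p\ge n/\log n$ |

The last row is the main result. When $n\ll p\ll n\log n$, bounded coefficients on the controls may reproduce the word of interest exactly in the sample, so that its profile likelihood is flat. Its coefficient can nevertheless be estimated. We run stochastic gradient descent once through the data and extrapolate its path, which gives the bias of a run of length $n\log n$. For the lower bound, we show that a design in which the coefficient is identified can produce almost the same sample as a design in which it is not.

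The first row is essentially known and is included for comparison. With one categorical control, overlap and a homogeneous effect, Zeng, Balakrishnan, Han and Kennedy (2024) obtain consistency with $o(n^2)$ categories. Treating each combination of words as a category, as their framework would, requires $p=o(n^{2/L})$. They also show that $o(n\log n)$ categories are necessary when effects are heterogeneous. Our lower bound holds with a homogeneous effect. To our knowledge, the second and third rows are new even for the linear model.

Our work is also related to regression with many dense controls. Cattaneo, Jansson and Newey (2018) allow the number of controls to be a fraction of the sample size. Kong and Valiant (2018) estimate the residual variance with $p\gg n$ through polynomials in the unknown covariance matrix, and we borrow this idea. Their covariates are linear images of independent coordinates, and their error bound scales with the largest eigenvalue times the squared norm of the coefficients. Word indicators lack that structure, and for them this product can be of order $p$.

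Finally, the passage from $n$ to $n\log n$ through polynomial approximation and moment matching comes from the estimation of entropy and support size (Valiant and Valiant, 2011; Jiao et al., 2015; Wu and Yang, 2019). Those functionals are sums over symbols. Ours is not, because words interact through the posts that they share. Combining iterates with Chebyshev weights is classical (Golub and Varga, 1961), and Scieur, d'Aspremont and Bach (2017) study extrapolation of stochastic iterates.

**Notation.** We write $\|\cdot\|_q$ for vector norms and $\|M\|_{\ell_\infty}$ for the largest absolute row sum of a matrix. The positive semidefinite order is $\preceq$. The Chebyshev polynomial of degree $k$ is $T_k$, the Poisson law with mean $t$ is $\mathrm{Poi}(t)$, and the point mass at $t$ is $\delta_t$. The total mass of the absolute value of a signed measure $\nu$ is $\|\nu\|_1$. Bounds are for all large $n$. The constants in $\lesssim$, $\gtrsim$ and $\asymp$, and the constant $C$, depend only on the fixed quantities $L,B,\kappa,K$ introduced below.

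## 2 The Short-Post Tail Index Regression

### 2.1 Model and Consistency

Let $(Y_i,D_i,X_i)$, $i=1,\dots,n$, be i.i.d. draws from the subpopulation $Y>w$, where $w>0$ is a known threshold. Thus $n$ is the tail sample size, denoted by $n_0$ in STW, and all probabilities are conditional on $Y>w$. The variable $D\in\{0,1\}$ indicates the word of interest, and $X\in\{0,1\}^p$ indicates the control words.

**Assumption 1 (Conditional Pareto Tail).** For $y\ge w$,
$$\mathbb P(Y>y\mid D,X)=(y/w)^{-\exp(\beta D+X^\top\gamma)},\qquad |\beta|\le B,\quad\|\gamma\|_\infty\le B .$$

**Assumption 2 (Short Posts).** $\|X\|_1\le L$ almost surely.

**Assumption 3 (No Collinearity).** $\sigma^2:=\min_{b\in\mathbb R^p}\mathbb E(D-X^\top b)^2\ge\kappa>0$.

Assumptions 1 and 2 keep the tail index bounded away from zero and infinity, as in STW. An intercept is a word that occurs in every post. When the second-moment matrix of $(D,X)$ is invertible, $1/\sigma^2$ is the first diagonal entry of its inverse. Assumption 3 is therefore implied by the eigenvalue condition of STW. It places no restriction on collinearity among the controls.

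Some results are also given under a further condition.

**Assumption 4 (Bounded Projection).** Some minimizer in Assumption 3 satisfies $\|b\|_\infty\le K$.

This makes the residual $D-X^\top b$ bounded. Together with Assumption 3, it implies the sub-Gaussian projection condition of STW for the coordinate of interest.

Let $R_n=\inf_{\hat\beta}\sup\mathbb E|\hat\beta-\beta|$, where the supremum is over all laws that satisfy Assumptions 1–3. Define $R_n^\circ$ in the same way under Assumptions 1–4. Below, $\kappa_0>0$ and $K_0<\infty$ are absolute constants.

**Theorem 1.** *Fix $L\ge1$, $B>0$ and $\kappa\le\kappa_0$. For any sequence $p=p_n$, we have $R_n\to0$ if and only if*
$$p=o(n^2)\ \text{ for }L=1,\qquad \limsup_n\frac{\log p}{\log n}\le1\ \text{ for }L=2,\qquad p=o(n\log n)\ \text{ for }L\ge3 .$$

### 2.2 Extrapolated Estimation

Following Nicolau and Rodrigues (2024), let $Z=-\log\log(Y/w)-c_E$, where $c_E$ is Euler's constant. Under Assumption 1,
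$$Z=\beta D+X^\top\gamma+\varepsilon,$$
where $\varepsilon$ is independent of $(D,X)$ and has mean zero and variance $\pi^2/6$.

Take three disjoint folds of size $n_1=\lfloor n/3\rfloor$. Let $N_j$ be the number of posts in the first fold that contain word $j$, and let $W$ be diagonal with entries $W_j=1+N_j/\log n$. On the second fold, indexed by $t=1,\dots,n_1$, compute
$$b_0=0,\qquad b_t=b_{t-1}+\eta W^{-1}X_t\,(D_t-X_t^\top b_{t-1}),\qquad \eta=\frac1{320L}. \tag{2.1}$$
Set $k=\lceil(\log n)/20\rceil$ and $m=\lfloor n_1/k\rfloor$. Define weights $c_l$ and an extrapolated vector $\tilde b$ by
$$Q(z)=z\,\frac{1-T_k(2z-1)}{2k^2(1-z)}=\sum_{l=1}^kc_lz^l,\qquad \tilde b=\sum_{l=1}^kc_l\,b_{lm}. \tag{2.2}$$
On the third fold, put $\hat v_i=D_i-X_i^\top\tilde b$ and
$$\hat\beta=\frac{\sum_i\hat v_iZ_i}{\sum_i\hat v_iD_i}. \tag{2.3}$$
All estimators in this paper are truncated to $[-B,B]$ and are set to zero when undefined. The ratio (2.3) has the score form of Zhang and Zhang (2014), but it uses no initial estimate of $\gamma$.

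**Theorem 2.** *Let $q_j=\mathbb P(X_j=1)$ and*
$$\epsilon_n=\sum_{j=1}^p\min\Big\{q_j,\frac1{n\log n}\Big\}+\frac1{\log^2n}.$$
*Under Assumptions 1–3, the estimator (2.3) satisfies $\mathbb E|\hat\beta-\beta|\lesssim\epsilon_n^{1/2}$. Under Assumptions 1–4, it satisfies $\mathbb E|\hat\beta-\beta|\lesssim\epsilon_n$.*

The first term of $\epsilon_n$ is at most $p/(n\log n)$, and it is smaller when most words are very rare. The estimator does not need to know $\kappa$, $K$ or the word frequencies.

### 2.3 Lower Bounds

Write $\rho_n=\min\{1,\,p/(n\log n)\}$.

**Theorem 3.** *Let $L\ge3$, $\kappa\le\kappa_0$ and $K\ge K_0$. If $p\ge\sqrt n\log n$, then*
$$R_n\gtrsim\rho_n^{1/2}\qquad\text{and}\qquad R_n^\circ\gtrsim\rho_n .$$
*Consequently, if $p\ge n/\log n$, then $R_n\asymp\rho_n^{1/2}$ and $R_n^\circ\asymp\rho_n$, and (2.3) attains both rates.*

Theorem 3 also applies to vocabularies much smaller than the sample. Even under Assumption 4, root-$n$ estimation is impossible once $p/(\sqrt n\log n)\to\infty$.

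**Remark 1.** The model does not restrict the posts below the threshold. They can be given the same law under every hypothesis in our proofs, so observing them does not affect the lower bounds.

### 2.4 Balancing and Conditional Inference

A second estimator controls the worst-case bias given the covariates, in the manner of Donoho (1994). It is $\check\beta=\sum_i\omega_iZ_i$, where $\omega$ attains
$$\Omega=\min\Big\{B\Big\|\sum_i\omega_iX_i\Big\|_1+2\|\omega\|_2:\ \sum_i\omega_iD_i=1\Big\}, \tag{2.4}$$
and $\Omega=\infty$ if no $\omega$ is feasible. Given the covariates, its risk is at most $\min\{\Omega,2B\}$. This estimator is rate optimal for posts with two control words.

**Theorem 4.** *Let $L=2$, $\kappa\le\kappa_0$ and $p\ge n\log n$. Then*
$$R_n\asymp\min\Big\{1,\frac{\log(p/n)}{\log n}\Big\},$$
*and $\check\beta$ attains this rate.*

When $L=2$, posts are edges of a graph on the words. An alternating sum along a long path cancels every control except the two at its ends. When posts have three words, a fixed fraction of the words in any tree of posts are leaves, and such cancellation is unavailable.

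For any $L$, a standard covering argument shows that the exponents in Theorem 3 are correct for small vocabularies as well.

**Proposition 1.** *The estimator $\check\beta$ gives $R_n\lesssim(p\log n/n)^{1/2}$ and $R_n^\circ\lesssim n^{-1/2}+p\log n/n$.*

For $p\gg n$ and $L\ge3$, however, no guarantee conditional on the covariates is possible.

**Proposition 2.** *Let $p/n\to\infty$. Let $X$ indicate a uniformly random set of three words, and let $D$ be an independent fair coin. Suppose that an interval covers $\beta$ with probability at least $0.95$ given the covariates, for every value of the covariates and every $(\beta,\gamma)$ in Assumption 1. Then at $(\beta,\gamma)=(0,0)$ it contains $[-B,B]$ with probability at least $0.9-o(1)$.*

In contrast, Theorem 2 and Markov's inequality give intervals of vanishing length with uniform unconditional coverage whenever $p=o(n\log n)$. Robins and Ritov (1997) found a related conflict between conditioning and uniform consistency in models with a known assignment mechanism. Here the design is unknown.

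## 3 Summary

This paper determines how large a vocabulary a tail index regression can control for when posts are short. For three or more control words per post, the limit is $n\log n$. It is attained by extrapolated stochastic gradient descent, without sparsity or a lower eigenvalue bound.

The results are asymptotic in $n$ with $L$ fixed, and the constants in (2.1)–(2.2) were chosen for the proof rather than for practice. For $L\ge3$ and $\sqrt n\log n\le p\ll n/\log n$, our bounds differ by logarithmic factors. We have not determined the rate for $L=2$ and $p\ll n\log n$. The designs in our lower bounds contain word combinations that determine $D$, so the thresholds may differ under strict overlap.

## Appendix: Proof of Main Theorems

The auxiliary lemmas are collected in Section A.6. All lower bounds use Le Cam's inequality. If two priors on the model fix $\beta$ at values a distance $\Delta$ apart, and the resulting laws of the sample are at total variation distance $d_{TV}$, then the minimax risk is at least $\Delta(1-d_{TV})/2$.

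We also use the following terms.

- For a fixed $h\in\{2,3\}$, a *marked post* is a pair $(d,S)$. The mark $d$ lies in $\{0,1\}$, and $S$ is a set of two words if $d=1$ and of $h$ words if $d=0$.
- A finite collection of posts is a *forest* if the bipartite graph joining each post to its words has no cycle. A connected forest is a *tree*. A repeated post creates a cycle.
- The *shape* of a collection is its equivalence class under relabeling of the words.
- An *intensity* is a finitely supported measure on posts. Its *Poisson sample* contains each post an independent Poisson number of times, with mean equal to the mass of that post.

### A.1 Proof of Theorem 1

Adding unused words shows that $R_n$ is nondecreasing in $p$. The case $L\ge3$ follows from Theorems 2 and 3, and the case $L=2$ follows from Theorem 4. It remains to treat $L=1$.

*Step 1 (sufficiency).* Let $q_{jd}=\mathbb P(X_j=1,D=d)$ and $x_j=\min\{q_{j0},q_{j1}\}$. Then $\sigma^2\le\mathbb P(D=1,X=0)+\sum_jx_j$. If the first term is at least $\kappa/2$, equal weights on the posts with $D=1$ and $X=0$ give $\Omega=O_p(n^{-1/2})$.

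Otherwise, $J=\{j:x_j\ge\kappa/(4p)\}$ satisfies $\sum_{j\in J}x_j\ge\kappa/4$. For two posts $e_1,e_2$, let $f(e_1,e_2)=x_j/(q_{j1}q_{j0})$ if both contain the same word $j\in J$, the first has $D=1$ and the second has $D=0$. Let $f=0$ otherwise. Then $\kappa/4\le\mathbb Ef\le1$ and $f\le4p/\kappa$, and the conditional mean of $f$ given either post is at most one.

By Lemma 1, two subsamples of size $n'$ contain such a pair except with probability $C(1/n'+p/n'^2)$. If $p=o(n^2)$, let $r\to\infty$ slowly enough and use $2r$ subsamples of size $\lfloor n/(2r)\rfloor$. With probability tending to one, uniformly over the model, there are $r$ disjoint pairs. Weights $\pm1/r$ on them give $\Omega\le2\sqrt{2/r}\to0$.

*Step 2 (necessity).* Suppose that $p\ge cn^2$ along a subsequence. Let each post contain one uniformly chosen word. Put each word in a set $A$ independently with probability $1/3$. A post has $D=0$ if its word is in $A$, and $D$ is a fair coin otherwise. Consider
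$$(\beta,\gamma_A,\gamma_{A^c})=(0,0,B)\qquad\text{and}\qquad(\beta,\gamma_A,\gamma_{A^c})=(B,B,0).$$
Given $n$ distinct sampled words, the pairs $(D_i,\beta D_i+X_i^\top\gamma)$ are i.i.d. uniform on $\{(0,0),(0,B),(1,B)\}$ under both priors. The words are distinct with probability bounded away from zero, so $d_{TV}$ is bounded away from one. Finally, $\sigma^2=|A^c|/(4p)\ge1/8$ with probability $1-o(1)$. Conditioning the priors on this event and applying Le Cam's inequality completes the proof. ∎

### A.2 Proof of Theorem 2

Write $\Sigma=\mathbb E[XX^\top]$. Let $b$ be a minimizer in Assumption 3, chosen as in Assumption 4 when that holds, and let $v=D-X^\top b$. Then $\mathbb E[vX]=0$ and $\mathbb E[vD]=\sigma^2$. Step 1 controls the matrix $W$, and Step 2 records the properties of $Q$. Steps 3 and 4 bound the bias and the variance, and Step 5 combines them.

*Step 1 (the first fold).* If $n_1q_j>16\log n$, Chernoff's bound gives $\mathbb P(N_j<n_1q_j/2)\le n^{-2}$. There are at most $Ln$ such words, because $\sum_jq_j\le L$. Hence, except with probability $L/n$,
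$$\max_j\frac{\eta q_j}{W_j}\le\mu:=\frac{\log n}{20Ln_1}.$$
From now on we condition on a first fold with this property. Let $M=\eta W^{-1}\Sigma$. Row $j$ of $\Sigma$ sums to at most $Lq_j$, so
$$\|(I-M)^t\|_{\ell_\infty}\le(1+L\mu)^t\le\Lambda:=n^{1/20}\qquad\text{for }t\le n_1. \tag{A.1}$$
Moreover, $M=W^{-1/2}AW^{1/2}$, where $A=\eta W^{-1/2}\Sigma W^{-1/2}$ satisfies $0\preceq A\preceq\eta LI\preceq I$.

*Step 2 (the polynomial).* For $z=\cos^2\phi$ we have $Q(z)=z\sin^2(k\phi)/(k^2\sin^2\phi)$. Hence $\sum_lc_l=Q(1)=1$, and on $[0,1)$
$$0\le Q(z)\le\min\Big\{1,\frac z{k^2(1-z)}\Big\}.$$
Let $r(x)=Q((1-x)^m)$. Since $(1-x)^{-m}\ge1+mx$,
$$0\le r(x)\le1\quad\text{and}\quad xr(x)\le\frac1{mk^2}\qquad\text{for }x\in[0,1]. \tag{A.2}$$
The roots of $T_k(2z-1)$ are positive, so its coefficients alternate in sign and their absolute values sum to $T_k(3)\le6^k$. Each of the $k$ coefficients of $\{1-T_k(2z-1)\}/(1-z)$ is a partial sum of the coefficients of the numerator. Therefore $\sum_l|c_l|\le6^k\le6n^{0.09}$.

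*Step 3 (bias).* By (2.1), $\mathbb Eb_t=(I-M)\mathbb Eb_{t-1}+Mb$. Thus $\mathbb Eb_t=b-(I-M)^tb$ and $\mathbb E\tilde b=b-r(M)b$. Let
$$H=\Sigma\,r(M)=\eta^{-1}W^{1/2}A\,r(A)\,W^{1/2}.$$
By (A.2), $0\preceq H\preceq\Sigma$ and $H\preceq CW/(n\log n)$. For an observation in the third fold,
$$\mathbb E[\hat vD]=\sigma^2+b^\top Hb\ge\kappa,\qquad\mathbb E[\hat v(Z-\beta D)]=\gamma^\top Hb. \tag{A.3}$$

Let $J=\{j:q_j>1/(n\log n)\}$. Split any $g$ with $\|g\|_\infty\le1$ into its parts $g_J$ and $g_{J^c}$. Since $\sum_jN_j\le Ln$,
$$g^\top Hg\le2g_J^\top Hg_J+2g_{J^c}^\top\Sigma g_{J^c}\le C\,\frac{|J|+Ln/\log n}{n\log n}+2L\sum_{j\notin J}q_j\lesssim\epsilon_n .$$
Hence $\gamma^\top H\gamma\lesssim\epsilon_n$. We always have $b^\top Hb\le b^\top\Sigma b\le1$, and under Assumption 4 we have $b^\top Hb\lesssim\epsilon_n$. By the Cauchy–Schwarz inequality, $|\gamma^\top Hb|\lesssim\epsilon_n^{1/2}$ in general and $|\gamma^\top Hb|\lesssim\epsilon_n$ under Assumption 4.

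*Step 4 (variance of the iterates).* Let $\xi_s$ be $X_s(D_s-X_s^\top b_{s-1})$ minus its conditional mean given the past. Define the symmetric matrices
$$\Gamma_u=\eta(I-M)^uW^{-1}=\eta W^{-1/2}(I-A)^uW^{-1/2}.$$
Then $b_t-\mathbb Eb_t=\sum_{s\le t}\Gamma_{t-s}\xi_s$.

Let $V<\infty$ be the maximum of $\mathbb E(d-x^\top b_t)^2$ over $t\le n_1$, $d\in\{0,1\}$ and $x\in\{0,1\}^p$ with $\|x\|_1\le L$. The $\xi_s$ are martingale differences, and $(D_s,X_s)$ is independent of $b_{s-1}$. Thus, for every fixed vector $a$,
$$\mathrm{Var}(a^\top b_t)\le V\sum_{u<t}\mathbb E(X^\top\Gamma_ua)^2. \tag{A.4}$$

We apply (A.4) twice. First take $a=x$, with $x$ as in the definition of $V$. The sum in (A.4) equals
$$\eta\,x^\top W^{-1/2}\Big\{\sum_{u<t}A(I-A)^{2u}\Big\}W^{-1/2}x\le\eta L\le\frac12 .$$
Also $\mathbb Eb_t=\sum_{u<t}\Gamma_u\mathbb E[XD]$, so (A.1) gives $\|\mathbb Eb_t\|_\infty\le\mu\sum_{u<t}(1+L\mu)^u\le(\Lambda-1)/L$. Hence $|d-x^\top\mathbb Eb_t|\le\Lambda$. It follows that $V\le\Lambda^2+V/2$, that is, $V\le2\Lambda^2$.

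Next take $a=\mathbb E[Xf(D,X)]$ with $|f|\le1$. Then $\|\eta W^{-1}a\|_\infty\le\mu$, so $|X^\top\Gamma_ua|\le L\mu\Lambda$ by (A.1). Therefore
$$\mathrm{Var}(a^\top b_t)\le2\Lambda^2n_1(L\mu\Lambda)^2\lesssim n^{-0.8}\log^2n .$$
By Minkowski's inequality and Step 2,
$$\mathrm{Var}(a^\top\tilde b)\lesssim n^{-0.62}\log^2n,\qquad\mathbb E\hat v^2\le36^kV\lesssim n^{0.28}. \tag{A.5}$$

*Step 5 (conclusion).* Let $S_0$ and $S_1$ be the averages of $\hat v_iD_i$ and $\hat v_i(Z_i-\beta D_i)$ over the third fold. Both $D$ and $X^\top\gamma$ are bounded. Conditioning on $\tilde b$ and using (A.5) therefore gives $\mathrm{Var}(S_0)+\mathrm{Var}(S_1)\lesssim n^{-1/2}$. By (A.3) and Chebyshev's inequality,
$$\mathbb E|\hat\beta-\beta|\le\frac2\kappa\,\mathbb E|S_1|+2B\,\mathbb P(S_0<\kappa/2)\lesssim|\gamma^\top Hb|+n^{-1/4}.$$
The exceptional event of Step 1 adds at most $2BL/n$. Since $\epsilon_n\ge1/\log^2n$, Step 3 gives both claims. ∎

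### A.3 Proof of Theorem 3

Lemma 4 supplies two random intensities $G$ and $F$ whose samples are hard to tell apart. The first identifies the effect of the mark. The second is a forest, on which bounded coefficients can absorb that effect. We use one copy of each and exchange them between the hypotheses. A chain of frequent posts ties the effect of the mark to $\beta$.

Let $C_0$ be the constant of Lemma 4 and let $c_0=1/(8C_0)$. Apply that lemma with
$$h=3,\qquad N=c_0n\rho_n,\qquad a=C_0N\log N .$$
Here $N\to\infty$ because $\rho_n\ge n^{-1/2}$. Take $\ell=\lceil\rho_n^{-1/2}\rceil$ for the bound on $R_n$ and $\ell=\lceil\rho_n^{-1}\rceil$ for the bound on $R_n^\circ$.

*Step 1 (the designs).* The chain has $2\ell$ posts, each of mass $n/\ell$. Post 1 contains word 1, and post $i\ge2$ contains words $i-1$ and $i$. Post $i$ has $D=1$ exactly when $i$ is odd.

There are also two independent blocks on disjoint sets of new words. Under hypothesis $H_0$, block 0 is $G$ and block 1 is $F$. Under $H_1$, block 0 is $F$ and block 1 is $G$. A marked post $(d,S)$ in either block represents the post with $D=0$ that contains the words of $S$, together with word $2\ell$ if $d=1$. Each such post has three words.

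The blocks use at most $4C_0N\log N\le p/2$ words, and $2\ell\le4\sqrt n\le p/2$. Label the words of the blocks by a uniformly random injection into $\{2\ell+1,\dots,p\}$. The blocks have mass at most $4C_0N\le n$, so the total mass lies in $[2n,3n]$. The law of $(D,X)$ is the normalized intensity.

*Step 2 (the coefficients).* Let $\Delta=B/2$, and let $g$ be the vector of Lemma 2(i) for the forests $F$ and $G_1$. Under $H_0$, set $\beta=0$ and $\gamma=\Delta g$ on the words of $F$. Under $H_1$, set $\gamma=-\Delta g$ on the words of $F$ and
$$\beta=\Delta/\ell,\qquad\gamma_{2i}=-\gamma_{2i-1}=i\Delta/\ell\quad(i=1,\dots,\ell).$$
All other coefficients are zero. Assumption 1 holds. Under both hypotheses, the log tail index is zero on the chain, zero on block 0, and $\Delta d$ on a post of block 1 with mark $d$.

*Step 3 (Assumptions 3 and 4).* We minimize the integral of $(D-X^\top b)^2$ with respect to the intensity. Fix $t=b_{2\ell}$. The chain and the blocks can then be treated separately.

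The residuals $r_i$ on the chain satisfy $\sum_i(-1)^{i+1}r_i=\ell+t$. By the Cauchy–Schwarz inequality, the chain contributes at least $n(\ell+t)^2/(2\ell^2)$. Equality holds at $b_{2i}=it/\ell$ and $b_{2i-1}=(\ell+t)/(2\ell)-it/\ell$.

The forests $F$ and $G_1$ contribute zero at $b=-tg$. Let $\bar b$ be the average of $b$ over the words of $G_0$. By Jensen's inequality, $G_0$ contributes at least $\Lambda_1(t+2\bar b)^2+\Lambda_0(3\bar b)^2$, with equality when $b$ is constant on these words. The minimum over $\bar b$ is attained with $|\bar b|\le|t|/2$ and equals $c_*t^2$, where
$$c_*=\Big(\frac1{\Lambda_1}+\frac4{9\Lambda_0}\Big)^{-1}\ge\frac N{75}.$$
Since $\ell^2\rho_n\ge1$, we obtain
$$3n\sigma^2\ge\min_t\Big\{\frac{n(\ell+t)^2}{2\ell^2}+c_*t^2\Big\}=\Big(\frac2n+\frac1{c_*\ell^2}\Big)^{-1}\ge\frac n{2+75/c_0}.$$
Thus Assumption 3 holds with an absolute constant.

The minimizer is $t=-\ell/(1+2c_*\ell^2/n)$. If $\ell\ge1/\rho_n$, then $|t|\le n/(2c_*\ell)\le38/c_0$. The minimizing vector described above has $\|b\|_\infty\le2|t|+1/2$. In that case Assumption 4 also holds with an absolute constant.

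*Step 4 (indistinguishability).* Draw a Poisson sample from the intensity and attach the responses. Given the shapes of the samples from blocks 0 and 1, the data have the same law under both hypotheses. Indeed, the chain is the same, the labels are uniformly random, and the tail indices agree by Step 2. By Lemma 4(iii), applied to each block, the two laws of the data are within $1/10$ in total variation.

The total mass is at least $2n$, so the Poisson sample has at least $n$ observations with probability $1-o(1)$. Given the design and this event, its first $n$ observations in random order are an i.i.d. sample from the model. Hence the laws of the $n$-samples satisfy $d_{TV}\le1/10+o(1)$. Le Cam's inequality bounds the risk below by $\Delta/(4\ell)$, which proves both lower bounds.

If $p\ge n/\log n$, then $\epsilon_n\le2p/(n\log n)$. The last claim follows from Theorem 2 and the truncation of $\hat\beta$. ∎

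### A.4 Proof of Theorem 4

Step 1 proves the lower bound. Steps 2–4 find long paths in the sample and use them to bound $\Omega$.

*Step 1 (lower bound).* By monotonicity in $p$, we may assume that $p\le n^{3/2}$. Apply Lemma 4 with $h=2$, $N=c_0n$ and $a=p/8$. Its integer $m$ satisfies $m\lesssim\log n/\log(p/n)$.

Form the two blocks as in Section A.3, but let $(d,S)$ represent the post with $D=d$ and words $S$. They use at most $p/2$ words. Replace the chain by mass $2n$ on the post with $D=0$ and $X=0$. The contribution of $G_0$ gives
$$3n\sigma^2\ge\min_{\bar b}\{\Lambda_1(1-2\bar b)^2+\Lambda_0(2\bar b)^2\}\ge N/100,$$
so Assumption 3 holds with an absolute constant.

Let $\Delta=B/m$, and take $g$ from Lemma 2(ii). Under $H_0$, set $\beta=0$ and $\gamma=\Delta g$ on $F$. Under $H_1$, set $\beta=\Delta$ and $\gamma=-\Delta g$ on $F$. All other coefficients are zero. Under both hypotheses, the log tail index is zero on block 0 and $\Delta d$ on block 1. Step 4 of Section A.3 then gives $R_n\ge B/(4m)$.

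*Step 2 (a random walk).* The upper bound is trivial unless $\log(p/n)\le(\log n)/12$. In that case redefine $m=\lfloor\log n/\{12\log(p/n)\}\rfloor\ge1$. Let $v=D-X^\top b$ be the population residual and let $s=\mathrm{sign}(v)$.

Fill each post to two slots with a dummy word 0, and order the slots at random as $(I,J)$. Let $P$ be the law of the ordered post. Call $(I,s)$ its *source* and $(J,-s)$ its *target*, and identify $(0,+)$ with $(0,-)$. Let $P_\psi$ be the law with density $\psi=|v|/\mathbb E|v|$ relative to $P$.

Since $\mathbb E[vX_j]=0$, each state $(j,\pm)$ with $j\ge1$ has the same probability under $P_\psi$ of being the source as of being the target. The same is then true of the dummy state. So the source and the target have a common law $\pi$, on at most $3p$ states.

Draw $e_1$ from $P_\psi$. Draw $e_{t+1}$ from $P_\psi$ given that its source is the target of $e_t$. This Markov chain is stationary. Consecutive posts meet either at the dummy word or at a real word with opposite signs, so
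$$\Big\|\sum_{t=1}^ms_tX_t\Big\|_1\le2. \tag{A.6}$$

Since $\sigma^2=\mathbb E[vD]\le\mathbb E|v|\le\sigma\le1$, the mean of $sD$ under $P_\psi$ is at least $\kappa$, and the mean of $\psi$ under $P_\psi$ is at most $1/\kappa$. Call a walk $(e_1,\dots,e_m)$ *good* if
$$\sum_ts_tD_t\ge\frac{\kappa m}2,\qquad\max_t\psi(e_t)\le\bar\psi:=\frac{8m}{\kappa^2},\qquad\min_t\pi(\text{source of }e_t)\ge\pi_0:=\frac\kappa{24mp}.$$
The first condition has probability at least $\kappa/2$, because $sD\le1$. Each of the other two fails with probability at most $\kappa/8$. A walk is therefore good with probability at least $\kappa/4$.

*Step 3 (good walks in the sample).* Let $f$ be the density of the walk relative to $P^{\otimes m}$, multiplied by the indicator that it is good. The density of $e_t$ given any earlier posts is at most $\psi(e_t)/\pi(\text{source of }e_t)$, and its marginal density is $\psi(e_t)$. Hence, in the notation of Lemma 1, $f_S\le\bar\psi^{|S|}\pi_0^{1-|S|}$.

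Take $m$ subsamples of size $n'=\lfloor n/m^2\rfloor$. By Lemma 1, they contain no good walk with probability at most
$$\frac{16}{\kappa^2}\,\pi_0\Big(1+\frac{\bar\psi}{n'\pi_0}\Big)^m\le\frac Cp\Big(1+\frac{Cm^4p}n\Big)^m\le\frac Cp\Big(\frac pn\Big)^{6m}\le\frac C{\sqrt n}.$$
The second inequality uses $m\le\log n\le p/n$.

*Step 4 (weights).* Apply Step 3 to $m$ disjoint parts of the sample. Except with probability $Cm/\sqrt n$, there are $m$ good walks that share no observation. On these walks let $\omega_i$ be proportional to $s_i$, with $\sum_i\omega_iD_i=1$, and let $\omega_i=0$ elsewhere. By (A.6),
$$\Omega\le\frac{2Bm+2m}{\kappa m^2/2}\lesssim\frac1m .$$
The risk of $\check\beta$ is therefore at most a constant multiple of $1/m+m/\sqrt n\lesssim\log(p/n)/\log n$. ∎

### A.5 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* The objective in (2.4) is the support function of the compact convex set
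$$\mathcal C=\{(X_i^\top g+y_i)_{i\le n}:\ \|g\|_\infty\le B,\ \|y\|_2\le2\}.$$
Let $\Delta=\min\{\Omega,B\}$. Then $\Delta\sum_i\omega_iD_i$ is at most this support function for every $\omega$, so $(\Delta D_i)_{i\le n}\in\mathcal C$. Thus some $f=\Delta D-X^\top g$ with $\|g\|_\infty\le B$ has empirical mean square at most $4/n$.

The functions of this form are uniformly bounded, and they have a $1/n$-net of size $(Cn)^{p+1}$ in the supremum norm. Apply the multiplicative Chernoff bound to $f^2$ and $|f|$ on this net. Except with probability $1/n$, every population mean of $f^2$ or $|f|$ is at most twice the empirical mean plus $Cp\log n/n$. With $P$ the law of $(D,X)$, our $f$ therefore satisfies
$$\int f^2\,dP\lesssim\frac{p\log n}n,\qquad\int|f|\,dP\lesssim n^{-1/2}+\frac{p\log n}n .$$
Assumption 3 gives $\kappa\Delta^2\le\int f^2dP$. Under Assumption 4, $\kappa\Delta\le\int vf\,dP\le(1+LK)\int|f|\,dP$. The conditional risk is at most $2\Delta$, and both bounds follow. ∎

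*Proof of Proposition 2.* A post contains a given pair of words with probability $6/\{p(p-1)\}$. The expected number of cycles in the sample is therefore at most $\sum_{j\ge2}\{6n/(p-1)\}^j\to0$.

On a forest, Lemma 2(iii) gives $g$ with $\|g\|_\infty\le1$ and $X_i^\top g=D_i$ for all $i$. The parameters $(0,0)$, $(B,-Bg)$ and $(-B,Bg)$ then give the same conditional law of the responses. So the interval contains both $B$ and $-B$ with conditional probability at least $0.9$. ∎

### A.6 Auxiliary Lemmas and Their Proofs

**Lemma 1 (Second moment bound).** *Let $f\ge0$ be a function of i.i.d. posts $e_1,\dots,e_m$ with $0<\mathbb Ef\le1$, and let $f_S=\mathbb E[f\mid e_t,\ t\in S]$. Take $m$ independent samples of size $n'$. The probability that $f=0$ for every choice of one post from each sample is at most*
$$(\mathbb Ef)^{-2}\sum_{\emptyset\ne S\subseteq\{1,\dots,m\}}n'^{-|S|}\sup f_S .$$

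*Proof.* Let $U$ be the average of $f$ over the $n'^m$ choices. The pairs of choices that agree exactly on $S$ form a fraction at most $n'^{-|S|}$ of all pairs. Their covariance is zero if $S$ is empty and at most $\mathbb Ef_S^2\le\sup f_S$ otherwise. Now use $\mathbb P(U=0)\le\mathrm{Var}(U)/(\mathbb EU)^2$. ∎

**Lemma 2 (Fitting marks on a forest).** *Given a forest of posts $(d,S)$ with $d\in\{0,1\}$, there is a vector $g$ such that $\sum_{j\in S}g_j=d$ for every post and*

*(i) $\|g\|_\infty\le2$, if the posts are marked posts with $h=3$;*

*(ii) $\|g\|_\infty\le m$, if all posts have two words and each tree has at most $m$ posts;*

*(iii) $\|g\|_\infty\le1$, if all posts have three words.*

*Proof.* Root each tree at a word. Each post then has one parent word, and its other words are its children. We assign values moving away from the root.

For (i), write $g=\frac12+y$ and give the root $y=0$. Suppose that the parent has value $y$. If $d=1$, give the child the value $-y$. If $d=0$, give both children the value $-(y+\frac32)/2$. Both rules preserve $|y|\le\frac32$.

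For (ii) and (iii), give the root $g=0$, and divide $d-g_{\text{parent}}$ equally among the children. In (ii), $|g|$ grows by at most one in each generation. In (iii), the bound $|g|\le1$ is preserved. ∎

The next lemma is a form of the moment matching device used by Wu and Yang (2019).

**Lemma 3 (A signed Poisson mixture).** *For each integer $k\ge20$ there is a finitely supported signed measure $\nu$ on $[0,\infty)$ with*
$$\|\nu\|_1\le300k,\qquad\int t\,d|\nu|(t)\le e^2,\qquad\Big\|\int\mathrm{Poi}(t)\,d\nu(t)-\delta_1\Big\|_1\le5e^{-k}.$$

*Proof.* Let $t_1<\dots<t_k$ be the extreme points of $T_{k-1}$, moved affinely from $[-1,1]$ to $[1/(20k),\,k/20]$. Let $y_i$ be the value at zero of the $i$-th Lagrange basis polynomial. Then $\sum_iy_if(t_i)=f(0)$ for every polynomial $f$ of degree less than $k$. The $y_i$ alternate in sign, so taking $f$ to be the moved Chebyshev polynomial gives
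$$\sum_i|y_i|=T_{k-1}\Big(\frac{k^2+1}{k^2-1}\Big)\le\Big(\frac{k+1}{k-1}\Big)^{k-1}\le e^2 .$$
Set $\nu=\delta_0+\sum_i(y_i/t_i)(\delta_{t_i}-\delta_0)$. The first two bounds follow.

The moments of $\nu$ of orders 0 and 1 equal one, and those of orders $2,\dots,k$ vanish. The moment of order $s>k$ is at most $e^2(k/20)^s$ in absolute value. In terms of convolution powers, $\mathrm{Poi}(t)=\sum_{s\ge0}t^s(\delta_1-\delta_0)^{*s}/s!$. The error in the third bound is thus at most
$$e^2\sum_{s>k}\frac{(k/10)^s}{s!}\le e^2\sum_{s>k}\Big(\frac e{10}\Big)^s\le5e^{-k}.\qquad∎$$

**Lemma 4 (Indistinguishable intensities).** *There is an absolute constant $C_0\ge2$ with the following property. Let $h\in\{2,3\}$, let $N$ be large, and let $C_0N\log N\le a\le N^2$. Put $m=\lceil6\log N/\log(a/N)\rceil$. Then there are random intensities $G=G_0+G_1$ and $F$ on marked posts such that:*

*(i) $G_0$ uses a random number $a'\in[a/2,2a]$ of words and gives mass $Na^{-|S|}$ to every marked post $(d,S)$ on these words. The total mass $\Lambda_d$ of mark $d$ lies in $[N/50,\,2N]$.*

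*(ii) $G_1$ shares no word with $G_0$. Each of $G_1$ and $F$ is supported on a forest whose trees have at most $m$ posts, has mass at most $C_0N$, and uses at most $C_0N\log N$ words.*

*(iii) The shapes of the Poisson samples from $G$ and from $F$ have laws within $1/20$ in total variation.*

*Proof.* Write $\lambda=N/a\le1/(C_0\log N)$. All limits are as $N\to\infty$, uniformly in $a$. Let $\mathcal T$ be the set of shapes of trees with between 1 and $m$ posts. For a tree $\tau$, let $|\tau|$ be its number of posts, $u(\tau)\le3|\tau|$ its number of words, and $\mathrm{aut}(\tau)$ the number of permutations of its words that preserve it.

There are at most $128^j$ shapes of trees with $j$ posts. Indeed, the bipartite graph has at most $3j$ edges, there are at most $4^{3j}$ rooted plane trees with at most that many edges, and there are at most $2^j$ ways to assign the marks.

Define $\theta_\tau=a\lambda^{|\tau|}/\mathrm{aut}(\tau)$. Let $\phi^*$ be the random forest with an independent $\mathrm{Poi}(\theta_\tau)$ number of copies of each $\tau\in\mathcal T$. Steps 1 and 2 show that the sample from $G_0$ is close to $\phi^*$. Steps 3 and 4 construct $G_1$ and $F$ so that their samples differ approximately by $\phi^*$.

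*Step 1 (an exact identity).* We randomize the number of words, in the spirit of Stam (1983). Let $\Lambda(q)$ be the total mass of $G_0$ when $a'=q$, and take
$$\mathbb P(a'=q)\propto e^{\Lambda(q)}a^q/q!\qquad\text{for integers }q\in[a/2,2a].$$
The bounds on $\Lambda_d$ in (i) follow by counting subsets.

Let $\phi$ be the shape of a forest with $u$ words that consists of $n_\tau$ copies of each $\tau\in\mathcal T$. Given $a'=q\ge u$, it has
$$\frac{q!}{(q-u)!\,\prod_\tau\mathrm{aut}(\tau)^{n_\tau}n_\tau!}$$
labeled copies. The sample equals each of them with probability $e^{-\Lambda(q)}\prod_{(d,S)\in\phi}Na^{-|S|}$. In a tree $\tau$ we have $\sum|S|=u(\tau)+|\tau|-1$, so the product over its posts is $a\lambda^{|\tau|}a^{-u(\tau)}$. Summing over $q$ gives
$$\mathbb P(\text{the sample from }G_0\text{ has shape }\phi)=c\;\mathbb P\big(u+\mathrm{Poi}(a)\in[a/2,2a]\big)\;\mathbb P(\phi^*=\phi), \tag{A.7}$$
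where $c$ does not depend on $\phi$. For $u\le a/2$, the middle factor is at least $1-4/a$ by Chebyshev's inequality.

*Step 2 (typical shapes).* Let $\mathcal H$ be the set of these shapes with $u\le a/2$. The expected number of words in $\phi^*$ is at most $\sum_j3ja(128\lambda)^j=o(a)$. Hence $\phi^*\in\mathcal H$ with probability $1-o(1)$.

The same holds for the sample from $G_0$, by three first-moment bounds given $a'$.

- Its expected number of words is at most $12N=o(a)$.
- The posts that contain a given pair of words have mass at most $4\lambda/a$. The expected number of cycles is thus at most $\sum_{j\ge2}(2a)^j(4\lambda/a)^j=o(1)$.
- The expected number of subtrees with $m+1$ posts is at most $\sum_{|\tau|=m+1}2^{u(\tau)}a\lambda^{m+1}\le a(1024\lambda)^{m+1}\le a\lambda^{m/2}\le1/N$.

Summing (A.7) over $\mathcal H$ now shows that $c\to1$. Therefore the shape of the sample from $G_0$ is within $o(1)$ of $\phi^*$ in total variation.

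*Step 3 (the forests).* Take $\nu$ from Lemma 3 with $k=\lceil3\log N\rceil$, and enumerate the posts of each $\tau\in\mathcal T$. On pairs $(\tau,t)$ with $t\in[0,\infty)^{|\tau|}$, consider the signed measure
$$\Theta=\sum_{\tau\in\mathcal T}\theta_\tau\,\delta_\tau\otimes\nu^{\otimes|\tau|},$$
with positive and negative parts $\Theta^+$ and $\Theta^-$. Draw Poisson processes with these two intensities, independently of each other and of $G_0$. For each point $(\tau,t)$, create a copy of $\tau$ on new words, and give its posts the masses $t_1,\dots,t_{|\tau|}$. The points from $\Theta^+$ form $F$, and those from $\Theta^-$ form $G_1$.

Take $C_0$ so large that $128\lambda\cdot300k\le1/2$. For either forest, the expected number of words and the expected mass are at most
$$\sum_j3j\,a(128\lambda)^j(300k)^j\le C'N\log N\qquad\text{and}\qquad\sum_ja(128\lambda)^j\,je^2(300k)^{j-1}\le C'N,$$
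respectively. Here $C'$ is absolute and does not depend on $C_0$.

*Step 4 (comparison of the samples).* For each copy of a tree, record $\tau$ and the vector of sampled multiplicities of its posts. These records determine the shape of the sample. By the marking theorem, they form Poisson processes, with intensity $\Xi^+$ for $F$ and $\Xi^-$ for $G_1$, and
$$\Xi^+-\Xi^-=\sum_\tau\theta_\tau\,\delta_\tau\otimes\Big(\int\mathrm{Poi}(t)\,d\nu(t)\Big)^{\otimes|\tau|}.$$
The forest $\phi^*$ corresponds to a Poisson process of records with intensity $\Xi^0=\sum_\tau\theta_\tau\,\delta_\tau\otimes\delta_1^{\otimes|\tau|}$. By Lemma 3,
$$\|\Xi^+-(\Xi^-+\Xi^0)\|_1\le\sum_ja(128\lambda)^j\{(1+5e^{-k})^j-1\}\le5e^{-k}a\sum_j(256\lambda)^j=O(1/N).$$
Two Poisson processes can be coupled through the minimum of their intensities, so their total variation distance is at most this norm. Hence the shape of the sample from $F$ is within $o(1)$ of the disjoint union of $\phi^*$ and an independent sample from $G_1$. By Step 2, it is within $o(1)$ of the shape of the sample from $G_0+G_1$.

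Finally, take $C_0\ge100C'$, and replace $F$ or $G_1$ by zero if it violates a bound in (ii). By Markov's inequality, this changes the total variation distance by at most $4/100$. Properties (i)–(iii) then hold for large $N$. ∎
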